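# Robust Model Selection for GMMs Without Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual way to decide how many Gaussians a distribution needs is to fit a mixture and inspect the result. But must we find the components in order to count them? For univariate Gaussian mixture models (GMMs), we show that the answer is no. Let $f$ be an arbitrary density that we can sample and evaluate. We estimate the TV distance from $f$ to the nearest GMM with $k$ components, to within $\pm\epsilon$, from $\mathrm{poly}(1/\epsilon)$ samples and evaluations. Neither this number nor the running time depends on $k$, and we assume nothing about the means, variances or weights. The previous algorithm in this model, due to Liu, Li and Moitra, uses more than $k$ samples and loses polylogarithmic factors in both the order and the distance. When only samples are available, we show that for fixed $\epsilon$ the distances from a $K$-component GMM to all orders $k\ge\epsilon K$ can be estimated from $\Theta(K/\log K)$ samples, and no fewer. Both algorithms come from a formula that expresses the best global fit through local fits whose size does not depend on $k$.

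## 1 Introduction

A mixture model cannot be fitted until someone chooses the number of components, and often that number is the quantity of scientific interest. Real data never follow a GMM exactly, so the meaningful object is the trade-off between order and accuracy. For a density $f$ on $\mathbb R$, write

$$D_k(f)=\inf\{d_{\mathsf{TV}}(f,M): M \text{ is a } k\text{-GMM}\},$$

where a $k$-GMM is a mixture of at most $k$ Gaussians. Robust model selection is the problem of estimating this curve.

Liu, Li and Moitra [LLM22] gave the first efficient algorithm for arbitrary univariate GMMs. Given samples from $f$ and access to its density, it distinguishes $D_k(f)\le\epsilon$ from $D_{\widetilde O(k)}(f)>\widetilde O(\epsilon)$ in time $\mathrm{poly}(k/\epsilon)$. It learns a mixture from $\widetilde O(k/\epsilon^2)$ samples, and consults the density only to check the result.

Any method that begins by learning needs $\Omega(k)$ samples, although the answer is a single number. Known ways around this barrier do not apply to GMMs. (1) Support size estimators handle components so far apart that they behave like atoms. (2) Testers for unions of intervals rely on cutting the line into windows that can be treated separately. Gaussians overlap, one component can be imitated by many others, and components of wildly different widths can sit on top of each other. So we ask: *can one tell how well $k$ Gaussians fit a distribution from far fewer than $k$ observations?*

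### 1.1 Model selection with density access

We first work in the access model of [LLM22]. A *query* either draws a sample from $f$ or returns $f(x)$ at a point $x$ of our choice. Running times count operations on real numbers, including $\exp$, $\log$, rounding and uniform random draws.

**Theorem 1.1.** *There is an algorithm that, given $k$, $\epsilon$ and query access to an arbitrary density $f$ on $\mathbb R$, makes $\mathrm{poly}(1/\epsilon)$ queries and outputs $\widehat D$ such that, with probability $0.9$,*

$$|\widehat D-D_k(f)|\le\epsilon .$$

*Its running time is $\exp(\mathrm{poly}(1/\epsilon))$. Neither bound depends on $k$ or $f$.*

The number of components is not relaxed, there is no multiplicative loss in the distance, and $f$ need not be close to any GMM. Searching over $k$ gives the following.

**Corollary 1.2.** *Suppose we are given $\delta$, $\epsilon$ and $K$ with $D_K(f)\le\delta$. With $\mathrm{poly}(1/\epsilon)\cdot\widetilde O(\log\log K)$ queries we can find, with probability $0.9$, an order $\widehat k\le\min\{k:D_k(f)\le\delta\}$ such that $D_{\widehat k}(f)\le\delta+\epsilon$.*

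If we allow the kind of slack in [LLM22], the running time becomes polynomial as well. The next theorem removes $k$ from their sample complexity, their running time and their approximation factors.

**Theorem 1.3.** *There are an integer $\Lambda=\mathrm{polylog}(1/\epsilon)$ and an algorithm with query access to $f$ that runs in time $\mathrm{poly}(1/\epsilon)$ and, with probability $0.9$, accepts if $D_k(f)\le\epsilon$ and rejects if $D_{\Lambda k}(f)>\Lambda\epsilon$.*

### 1.2 Model selection from samples alone

Samples cannot detect arbitrarily fine oscillations of $f$, so without density access the error must depend on the regularity of $f$. We measure regularity by the distance to a larger GMM.

**Theorem 1.4.** *For every $\epsilon>0$ there are $C$ and $k_0$ such that the following holds for $k\ge k_0$. From $Ck/\log k$ samples of an arbitrary density $f$ we can compute $\widehat D$ such that, with probability $0.9$,*

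$$|\widehat D-D_k(f)|\le\epsilon+8D_{\lceil k/\epsilon\rceil}(f).$$

**Remark.** In particular $\widehat D\le 9D_k(f)+\epsilon$ for every $f$. A large estimate therefore certifies that $k$ components are too few, with no assumption on $f$, from fewer than $k$ samples.

The rate cannot be improved.

**Theorem 1.5.** *Fix a sufficiently small $\epsilon>0$, and let $f$ be an unknown $K$-GMM. The sample complexity of estimating $D_k(f)$ to within $\epsilon$ for all $\epsilon K\le k\le K$, with probability $0.9$, is $\Theta(K/\log K)$.*

We have not optimized the dependence on $\epsilon$. The polynomials have large degree, and the constant in Theorem 1.4 is not explicit. Liu, Li and Moitra conjecture that model selection is computationally hard when the order may not be relaxed. We do not settle this, but Theorem 1.1 shows that any such hardness must come from $\epsilon$ alone.

### 1.3 Related work

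**Model selection for mixtures.** The closest work is [LLM22], whose learner is a subroutine in Theorem 1.3. Our Lemma 3.4 uses a crude form of their idea of building an interval out of Gaussians. Proper learners such as [LS17] also give model selection, with at least linearly many samples. Gassiat and Naulet [GN26] determine minimax rates for the exact order of a separated location mixture. In their small-separation regime the cost is exponential in the order. For $k$-histograms on a finite domain, the testers of [CDKL22] give model selection with at least $k$ samples.

**Estimating without learning.** Canonne and Rubinfeld [CR14] study the combination of samples and evaluations. They estimate support size, and the distance to one fixed distribution, with a constant number of queries. From samples alone, support size takes $\Theta(K/\log K)$ samples [VV11, WY19]. These support size results correspond to the limit of our problem in which the components are point masses. Blum and Hu [BH18], following [KR00, BBBY12], estimate the distance from a Boolean function to unions of $k$ intervals with a number of label queries independent of $k$. Their plan of sampling small subproblems that share a budget is also ours. The main new issue is to find such subproblems when there is no common length scale.

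**Borrowed tools.** We use randomly shifted grids as in [HM85, Aro98], a partition oracle in the sense of [HKNO09], the Shapley–Folkman bound on duality gaps [AE76], and the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [OSW16].

## 2 Technical overview

### 2.1 Fitting as covering

A *Gaussian sum* is a finite, possibly empty, sum $M=\sum_i w_iG_i$ with $w_i>0$ and $G_i=N(\mu_i,\sigma_i^2)$. It has $\#M$ terms and mass $\|M\|_1$. For $g\ge0$ let

$$U(g)=\{(x,y):0<y\le g(x)\}.$$

We write $|\cdot|$ for area or length. The sets $U(g)$ and $U(g')$ differ in area $\|g-g'\|_1$. For densities we have $d_{\mathsf{TV}}(f,g)=1-\int\min(f,g)$, and so

$$1-D_k(f)=\sup\{|U(f)\cap U(M)| : \#M\le k,\ \|M\|_1\le1\}.\tag{1}$$

We call $|U(f)\cap U(M)|$ the *overlap* of $M$. Dropping the lightest terms in (1) shows that

$$D_k(f)\le D_{k'}(f)\le D_k(f)+(k-k')/k\qquad(k'\le k).\tag{2}$$

Two queries produce a uniform point of $U(f)$: draw $x\sim f$, then draw $y$ uniformly from $(0,f(x)]$.

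### 2.2 Localization

It is tempting to cut the line into intervals of mass $\mathrm{poly}(1/\epsilon)/k$. But we cannot even estimate the mass of such an interval, because it may contain spikes too thin for any evaluation to find. We instead cut the two-dimensional region $U(f)$.

The reason is that height reveals scale. Components much lighter than $1/k$ can be ignored. Components much heavier than $1/k$ are rare, so we can afford to break them up. A component of weight about $1/k$ that reaches height $y$ has width about $1/(ky)$. We show that after a small modification of the optimal mixture, each component matters only inside a box of area $\mathrm{poly}(1/\epsilon)/k$. A thin spike and the wide component beneath it have disjoint boxes.

A random partition that rarely cuts a box therefore splits (1) into small problems, coupled only through the two budgets. We remove this coupling by pricing mass and terms. For a planar set $A$, define its *local value*

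$$V_{\lambda,\tau}(A)=\sup_M\Big(|A\cap U(M)|-\lambda\|M\|_1-\tau\frac{\#M}{k}\Big),\tag{3}$$

where $M$ ranges over all Gaussian sums. The expression in parentheses is the *score* of $M$. Our structural result is that

$$1-D_k(f)\approx\min_{\lambda,\tau}\Big(\lambda+\tau+\sum_AV_{\lambda,\tau}(A)\Big),$$

where $A$ ranges over the parts.

### 2.3 Evaluating the formula

With density access, we draw a point of $U(f)$, explore the part that contains it, and solve that part. The parts are designed so that the exploration takes polynomially many queries.

With samples alone, a typical part receives no samples at all. However, its local value is essentially a fixed continuous function of the masses of boundedly many intervals. We approximate this function by a polynomial in the probabilities that these intervals would be occupied by a sample of size $k$. We then extrapolate to that sample from one that is smaller by a factor of order $\log k$.

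### 2.4 Searching for the order

*Proof of Corollary 1.2.* Consider the $O(\log(2K)/\epsilon)$ orders $\lceil(1+\epsilon/4)^i\rceil\le K$ with $i\ge0$. Say that an order passes if its estimate from Theorem 1.1, with accuracy $\epsilon/4$, is at most $\delta+\epsilon/2$. Let $k^*$ be the least order with $D_{k^*}(f)\le\delta$. By (2), some listed $k'\le k^*$ has $D_{k'}(f)\le\delta+\epsilon/4$.

If the estimates are accurate, then all listed orders from $k'$ onward pass, and every passing order has distance at most $\delta+\epsilon$. Binary search thus finds a passing order that is at most $k'$. It uses $O(\log(\log(2K)/\epsilon))$ estimates, and taking medians of repetitions makes all of them accurate with probability $0.9$. ∎

### 2.5 Paper organization

Section 3 proves the local formula. Section 4 proves Theorems 1.1 and 1.3, and Section 5 proves Theorems 1.4 and 1.5. Section 6 collects the standard tools. Throughout, $1/\gamma$ is a sufficiently large power of two, and $O(\cdot)$ hides absolute constants. In the proofs of the main theorems, $\gamma$ is a small constant multiple of $\epsilon$.

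## 3 A Local Formula for the Best Fit

**Definition 3.1 (Box).** The box of $N(\mu,\sigma^2)$ is

$$\Big[\mu-\frac\sigma\gamma,\ \mu+\frac\sigma\gamma\Big]\times\Big[\frac{\gamma^2}{k\sigma},\ \frac{\gamma^{-8}}{k\sigma}\Big].$$

**Definition 3.2 (Admissible family).** A random countable family $\mathcal A$ of disjoint subsets of $U(f)$ is admissible if:

1. Every fixed box meets two or more members with probability $O(\gamma)$.
2. For any fixed collection of at most $2k$ boxes, the part of $U(f)$ that lies in their union but in no member has expected area $O(\gamma)$.

Let $\Gamma=\{\gamma,2\gamma,\dots,1\}$ and

$$\Phi(\mathcal A)=\min_{\lambda,\tau\in\Gamma}\Big(\lambda+\tau+\sum_{A\in\mathcal A}V_{\lambda,\tau}(A)\Big).$$

From (3), $V_{\lambda,\tau}$ is nonincreasing in both prices, $0\le V_{\lambda,\tau}(A)\le|A|$, and $|V_{\lambda,\tau}(A)-V_{\lambda,\tau}(A')|\le|A\triangle A'|$.

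**Theorem 3.3.** *If $\mathcal A$ is admissible and its members have area at most $\gamma^2$, then*

$$\mathbb E\,\big|\Phi(\mathcal A)-(1-D_k(f))\big|=O(\gamma).$$

### 3.1 Building Blocks

Call a Gaussian sum *spread* if, for every $s>0$, its terms with $\sigma_i\ge s$ add up to at most $\gamma^{-7}/(ks)$ at every point. Deleting terms preserves this property.

**Lemma 3.4.** *If $\#M\le k$ and $\|M\|_1\le1$, then there is a spread $M'$ with $\#M'\le(1+\gamma)k$, $\|M'\|_1\le1$ and $\|M-M'\|_1=O(\gamma)$.*

*Proof.* For integers $j,l$, let group $(j,l)$ consist of the terms with $\sigma\in[2^j,2^{j+1})$ and $\mu\in[l2^j,(l+1)2^j)$. Put $a=\gamma^{-6}/k$, and call a group heavy if its total weight exceeds $a$. There are fewer than $1/a$ heavy groups. We keep the other groups, and replace the heavy ones, if there are any, as follows.

Truncate each heavy group to the points within $2^{j+1}/\gamma$ of its interval of means, and average it over intervals of length $\gamma2^j$. By Fact 6.1 the error is $O(\gamma)$ times its weight. Adding the results gives a nonnegative step function with $O(\gamma^{-2}/a)$ pieces. Subdivide until every piece has mass at most $a$, which adds at most $1/a$ pieces.

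Now replace each piece $c1_J$ by $\gamma^{-2}$ equally weighted Gaussians of total weight $c|J|$. They have standard deviation $\gamma|J|$ and are centered at the midpoints of $\gamma^{-2}$ equal subintervals of $J$. Convolving $1_J$ with $N(0,\gamma^2|J|^2)$ changes it by at most $2\gamma|J|$ in $L^1$. Discretizing this convolution moves each mean by at most $\gamma$ standard deviations. So the error is $O(\gamma)c|J|$. In total we have created $O(\gamma^{-4}/a)\le\gamma k$ terms, and the mass has not increased.

It remains to check that the result is spread. New terms in group $(j,l)$ come from disjoint pieces longer than $2^j$ that meet an interval of length $2^j$. There are at most two such pieces, so every group now has weight at most $3a$. A group whose interval of means is at distance $d2^j$ from $x$ contributes at most $3a2^{-j}e^{-d^2/8}$ at $x$. Summing over $l$, and then over $j$ with $2^j>s/2$, gives $O(a/s)\le\gamma^{-7}/(ks)$. ∎

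The next claim says that a term of a spread sum is needed only inside its box.

**Claim 3.5.** *Let $M=\sum_iw_iG_i$ be spread, with $\#M\le2k$ and $\|M\|_1\le1$. Let $B_i$ be the box of $G_i$. Outside a set of area $5\gamma$, every $(x,y)\in U(M)$ satisfies*

$$\sum_{i:\,(x,y)\in B_i}w_iG_i(x)\ge(1-2\gamma)y.$$

*Proof.* Let $g(x)$ be the sum of $w_iG_i(x)$ over those $i$ with $|x-\mu_i|>\sigma_i/\gamma$. Then $\|g\|_1\le\gamma^2$. Exclude $U(g/\gamma)$, which has area at most $\gamma$. Also exclude the rectangle between each box and the $x$-axis, which has area $2\gamma/k$.

Suppose a remaining point $(x,y)$ is not in $B_i$. Then it lies either to the side of $B_i$ or above it. Terms of the first kind contribute $g(x)<\gamma y$. Terms of the second kind have $\sigma_i>\gamma^{-8}/(ky)$, so they contribute at most $\gamma y$ because $M$ is spread. Since $M(x)\ge y$, the claim follows. ∎

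**Lemma 3.6.** *Let $\mathcal A$ be admissible. There are Gaussian sums $M_A$, for $A\in\mathcal A$, and a random variable $\zeta\ge0$ with $\mathbb E\zeta=O(\gamma)$, such that*

$$\sum_A\#M_A\le(1+\gamma)k,\qquad\sum_A\|M_A\|_1\le1+3\gamma,\qquad\sum_A|A\cap U(M_A)|\ge1-D_k(f)-\zeta .$$

*Proof.* Take $M$ within $\gamma$ of the supremum in (1), and let $M'$ be given by Lemma 3.4. Neither depends on $\mathcal A$. Delete from $M'$ every term whose box meets two or more members, and call the result $M''$. By the first admissibility condition, the expected deleted weight is $O(\gamma)$.

Let $M_A$ be $(1-2\gamma)^{-1}$ times the sum of the terms of $M''$ whose boxes meet $A$. No term is used twice, which gives the first two bounds.

Apply Claim 3.5 to $M''$, and take a nonexceptional point of $U(f)\cap U(M'')$. If it belongs to a member $A$, then every box containing it meets $A$, so it lies in $U(M_A)$. Otherwise it lies in a box of $M'$ but in no member. By the second admissibility condition, such points have expected area $O(\gamma)$. Let $\zeta$ be the sum of all these losses. ∎

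### 3.2 Finishing the Proof

*Proof of Theorem 3.3.* Substituting the sums $M_A$ into (3) gives $\Phi(\mathcal A)\ge1-D_k(f)-\zeta-4\gamma$. It is therefore enough to show that $\Phi(\mathcal A)\le1-D_k(f)+O(\gamma)$ always holds. Discarding members of total area at most $\gamma$, we may assume that $\mathcal A$ is finite. By monotonicity in the prices, minimizing over $[\gamma,1]^2$ instead of $\Gamma^2$ changes $\Phi$ by at most $2\gamma$.

Since $|A|\le\gamma^2$ and both prices are at least $\gamma$, a sum with nonnegative score has $\|M\|_1\le\gamma$ and $\#M/k\le\gamma$. Let $\mathcal K_A\subset[0,\gamma]^3$ be the set of triples

$$(|A\cap U(M)|,\ \|M\|_1,\ \#M/k)$$

over all $M$ obeying these two bounds. It contains $0$. Let $\mathcal K=\sum_A\mathcal K_A$ be the Minkowski sum. By the minimax theorem,

$$\min_{\lambda,\tau\in[\gamma,1]}\Big(\lambda+\tau+\sum_AV_{\lambda,\tau}(A)\Big)=\sup_{(o,w,c)\in\operatorname{conv}\mathcal K}\ \min_{\lambda,\tau\in[\gamma,1]}\big(o+\lambda(1-w)+\tau(1-c)\big).$$

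The inner minimum is at most $\psi(o,w,c)+2\gamma$, where

$$\psi(o,w,c)=o-(w-1)_+-(c-1)_+ .$$

By the Shapley–Folkman lemma (Fact 6.2), every point of $\operatorname{conv}\mathcal K$ is within $3\gamma$ of a point of $\mathcal K$ in each coordinate. So it suffices to show that $\psi\le1-D_k(f)$ on $\mathcal K$.

A point $(o,w,c)\in\mathcal K$ specifies one Gaussian sum for each member. Their total has mass $w$ and $ck$ terms. Its overlap is at least $o$, because the members are disjoint and all terms are nonnegative. Scaling the mass down to at most $1$ loses overlap at most $(w-1)_+$. Keeping only the $k$ heaviest terms then loses at most $(c-1)_+$. The result is feasible in (1), as required. ∎

### 3.3 Tiles

Both of our admissible families are built from one random tiling. Take independent fair bits $\omega_i$ for $i\in\mathbb Z$. The *grid intervals of level $j$* are

$$[l2^j,(l+1)2^j)+\sum_{i<j}\omega_i2^i,\qquad l\in\mathbb Z.$$

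These partitions are nested, and each has a uniformly random offset. An algorithm draws the offset of a level when it first needs it, conditioned on those already drawn. Set

$$b=\gamma^{-10}/k,\qquad R=10\log_2(1/\gamma),\qquad L=\gamma^{-2}.$$

The *tile* of a grid interval $I$ is $Q_I=I\times(b/|I|,\,2b/|I|]$. Tiles have area $b$ and partition the upper half-plane. Divide the levels into *bands* of $L$ consecutive levels, with an independent uniform offset modulo $L$.

A box is *intact* if the tiles it meets lie in a single band and their intervals form a chain under inclusion.

**Claim 3.7.** *A box meets at most $R+1$ consecutive levels, and at most two tiles on each. A fixed box is intact with probability at least $1-3\gamma$.*

*Proof.* The top and bottom heights of a box have ratio $2^R$. A tile $Q_I$ meeting it has $b/|I|<\gamma^{-8}/(k\sigma)$, so $|I|>\sigma/\gamma^2$. The box has width $2\sigma/\gamma$. Hence it meets at most two tiles per level, and it meets two tiles on its finest level with probability at most $2\gamma$. If it meets only one there, its intervals form a chain. Finally, its levels cross a band boundary with probability at most $R/L\le\gamma$. ∎

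## 4 Model Selection with Density Access: Full Version

### 4.1 Structural Properties

A band contains exponentially many tiles above each of its coarsest intervals. To explore only polynomially many, we restrict attention to tiles in which $U(f)$ is visible.

Choose $\gamma^{-12}$ independent uniform points in every tile, and call the tile *hit* if one of them lies in $U(f)$. The algorithm draws these points on demand and remembers them. If $v=|Q\cap U(f)|$, then

$$\Pr[Q\text{ is hit}]\le\frac{kv}{\gamma^2},\qquad v\Pr[Q\text{ is not hit}]\le ve^{-kv/\gamma^2}\le\frac{\gamma^2}{k}.\tag{4}$$

In particular, the expected number of hit tiles is at most $k/\gamma^2$.

We arrange the hit tiles in a forest. The parent of $Q_I$, if there is one, is the hit tile $Q_J$ in the same band with the smallest $J\supsetneq I$, subject to $|J|\le2^R|I|$. Delete every tile that has more than $\gamma^{-15}$ descendants in this forest, counting itself. Descendants of surviving tiles survive.

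Call the remaining trees *clusters*. Each cluster gives a member of $\mathcal A$, namely the part of $U(f)$ inside its tiles. These tiles have total area at most $\gamma^{-25}/k$. Call a member *tiny* if its area is below $\gamma^3/k$.

**Lemma 4.1.** *The family $\mathcal A$ is admissible, and its tiny members have expected total area at most $\gamma$. Given a point, we can list the tiles of its cluster, or report that it has none, in time $\mathrm{poly}(1/\gamma)$.*

*Proof.* If an intact box meets two hit tiles, then following parents from the finer one leads to the coarser one. If both survive, they are in the same cluster. Claim 3.7 now gives the first admissibility condition.

For the second condition, an uncovered point lies in a tile that is not hit or is deleted. Any $2k$ boxes meet at most $4k(R+1)$ tiles. By (4), those that are not hit contain expected area at most $4(R+1)\gamma^2\le\gamma$ of $U(f)$. Each hit tile is a descendant of at most $L$ tiles, so the expected area of all deleted tiles is at most

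$$b\cdot L\cdot(k/\gamma^2)\cdot\gamma^{15}=\gamma.$$

There are no more members than hit tiles, which gives the bound on tiny members.

Finally, we can find the parent and children of a tile by testing $O(2^R)$ tiles. We decide whether a tile survives by exploring until we have seen all its descendants or more than $\gamma^{-15}$ of them. To find a cluster, climb through at most $L$ parents to the last surviving tile and list its descendants. ∎

Both algorithms in this section draw $\gamma^{-3}$ independent uniform points of $U(f)$, called *probes*. Condition on $\mathcal A$, and let $v$ be any function with $0\le v(A)\le|A|$. Give a probe the value $v(A)/|A|$ if it lies in $A$, and $0$ if it lies in no member. By Hoeffding's inequality,

$$\Pr\Big[\,\Big|\text{average value}-\sum_Av(A)\Big|>\gamma\Big]\le2e^{-2/\gamma}.\tag{5}$$

By Lemma 4.1 and Markov's inequality, with probability $0.99$ only an $O(\gamma)$ fraction of the probes lie in tiny members. Arbitrary values in $[0,1]$ at those probes change the average by $O(\gamma)$.

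### 4.2 Proof of the Main Theorem

**Lemma 4.2.** *Given the cluster of a member $A$ that is not tiny, we can estimate $V_{\lambda,\tau}(A)/|A|$ to within $O(\gamma)$ for all $\lambda,\tau\in\Gamma$, with failure probability $\gamma^4$. This takes $\mathrm{poly}(1/\gamma)$ queries and time $\exp(\mathrm{poly}(1/\gamma))$.*

*Proof.* Let $Q_I$ be the coarsest tile of the cluster, so that $A\subset I\times(0,2^Lb/|I|]$. A sum with nonnegative score has at most $\gamma^{-26}$ terms and mass at most $\gamma^{-26}/k$. Put $\theta=2^{-4L}$ and simplify such a sum as follows, using Fact 6.1.

- Delete each term $wG$ with $\sigma<\theta|I|$. It has mass at most $\theta w$ outside an interval of length $2\sqrt\theta|I|$. So the deletion uncovers area at most $\theta w+2\sqrt\theta\,2^Lb$ of $A$.
- Delete each term with $\sigma>|I|/\theta$ or $\operatorname{dist}(\mu,I)>|I|/\theta$. It has mass at most $\theta w$ on $I$.
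- Round the remaining means and standard deviations to multiples of $\theta^2|I|$, and round the weights down to multiples of $\theta/k$. Each term changes by $O(\theta w+\theta/k)$ in $L^1$.

The penalties do not increase, so the score drops by $O(\gamma^{-36}2^{-L}/k)\le\gamma^4/k$. The simplified sum belongs to an explicit list of size $\exp(\mathrm{poly}(1/\gamma))$ that is determined by $I$.

Draw $\mathrm{poly}(1/\gamma)$ fresh uniform points from the tiles of the cluster, and test whether each lies in $U(f)$. By Hoeffding's inequality and a union bound, this estimates $|A|$, and $|A\cap U(M)|$ for every listed $M$, to within $\gamma^4/k\le\gamma|A|$. Output the largest estimated score divided by the estimate of $|A|$, clipped to $[0,1]$. ∎

*Proof of Theorem 1.1.* First suppose that $k\ge\gamma^{-27}$. Every member then has area at most $\gamma^2$, so Theorem 3.3 applies. Run Lemma 4.2 at each probe that lies in a member. By (5), averaging estimates all $\gamma^{-2}$ sums $\sum_AV_{\lambda,\tau}(A)$, and hence $\Phi(\mathcal A)$, to within $O(\gamma)$. Output one minus this estimate. By Theorem 3.3 and Markov's inequality, the total error is $O(\gamma)$ with probability $0.9$.

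Now suppose that $k<\gamma^{-27}$. Here we can afford to search for the whole mixture. Fix $M$ within $\gamma$ of the supremum in (1). Define boxes and spread sums using $\gamma'=\gamma^{28}$ in place of $\gamma$. Then $M$ is spread, since its terms with $\sigma_i\ge s$ add up to at most $1/s$.

Delete the terms whose boxes contain less than $\gamma/k$ of the area of $U(f)$. By Claim 3.5, the remaining terms, multiplied by $(1-2\gamma')^{-1}$, lose only $O(\gamma)$ of the overlap. The same therefore holds without this factor.

Draw $\mathrm{poly}(1/\gamma)$ uniform points of $U(f)$. With probability $0.99$, every remaining box contains one. A Gaussian whose box contains $(x,y)$ satisfies

$$\gamma'^2\le ky\sigma\le\gamma'^{-8},\qquad|\mu-x|\le\sigma/\gamma'.$$

So it is within $\gamma$ in $L^1$ of one of $\mathrm{poly}(1/\gamma)$ Gaussians computable from $(x,y)$. List all sums of at most $k$ of these Gaussians that have mass at most $1$ and weights that are multiples of $\gamma/k$. The list has size $\exp(\mathrm{poly}(1/\gamma))$, and its best overlap is within $O(\gamma)$ of $1-D_k(f)$. A further $\mathrm{poly}(1/\gamma)$ uniform points of $U(f)$ estimate all these overlaps to within $\gamma$ with probability $0.99$. ∎

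### 4.3 A Polynomial-Time Test

We now replace the exhaustive search by the learner of [LLM22]. We only run it on instances of size $\mathrm{poly}(1/\epsilon)$, which is why $k$ disappears from its guarantees.

*Proof of Theorem 1.3.* Define

$$c(A,M)=|A\setminus U(M)|+\epsilon\frac{\#M}{k},\qquad c(A)=\inf_{\|M\|_1\le|A|}c(A,M),\qquad W=1-\sum_A\big(|A|-c(A)\big).$$

The empty sum shows that $0\le c(A)\le|A|$. We first show that $W$ separates the two cases.

Suppose that $D_k(f)\le\epsilon$, and take the sums $M_A$ of Lemma 3.6. Scaling $M_A$ down to mass at most $|A|$ uncovers area at most

$$(\|M_A\|_1-|A|)_+\le\|M_A\|_1-|A\cap U(M_A)|.$$

These bounds add up to at most $\epsilon+\zeta+3\gamma$. Hence $W=O(\epsilon+\zeta)$, which is $O(\epsilon)$ with probability $0.99$.

Conversely, suppose that $W<\Lambda\epsilon$ for an integer $\Lambda$. Adding nearly optimal sums for all members gives a sum of mass at most $1$, with at most $\Lambda k$ terms and overlap at least $1-\Lambda\epsilon$. Hence $D_{\Lambda k}(f)\le\Lambda\epsilon$.

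Next we approximate $c(A)/|A|$ for a member $A$ that is not tiny. Rejection sampling from its tiles accepts with probability at least $\gamma^{28}$. In polynomial time we can therefore draw uniform points of $A$ and find $\alpha\in[(1-\gamma)|A|,|A|]$. The first coordinate of such a point has density $f_A/|A|$, where $f_A(x)$ is the length of the vertical section of $A$ at $x$.

Run the learner of Theorem 6.4 on this density for every order $\ell\le\gamma^{-26}$ and every accuracy $\eta\in\Gamma$, repeating each run $O(\log(1/\gamma))$ times. Its approximation factor is at most some $\Lambda_0=\mathrm{polylog}(1/\gamma)$. For each output $P$, estimate $c(A,\alpha P)$ to within $\gamma|A|$. Let $\rho$ be the smallest estimate divided by $\alpha$, clipped to $[0,1]$. All of these steps are stopped after polynomial time, and they succeed together with probability $1-\gamma^4$. We claim that then

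$$c(A)/|A|-O(\gamma)\le\rho\le O(\Lambda_0)\big(c(A)/|A|+\gamma\big).\tag{6}$$

The lower bound holds because $\|\alpha P\|_1\le|A|$. For the upper bound we may assume $c(A)<|A|$. Choose a nonempty $M$ of mass at most $|A|$ with $c(A,M)\le\min(|A|,c(A)+\gamma|A|)$. Then $\#M\le k|A|/\epsilon\le\gamma^{-26}$.

Write $d=|A\setminus U(M)|$. We have $\int\min(f_A,M)\ge|A|-d$. It follows that $\|f_A-M\|_1\le2d$, and that $f_A/|A|$ is within TV distance $d/|A|$ of the GMM $M/\|M\|_1$. Consider a successful run with $\ell=\#M$ and $d/|A|\le\eta\le d/|A|+\gamma$. Its output satisfies

$$\#P\le\Lambda_0\#M,\qquad\|\alpha P-M\|_1\le\gamma|A|+2\Lambda_0\eta|A|+2d.$$

Thus $c(A,\alpha P)=O(\Lambda_0)(c(A,M)+\gamma|A|)$, which proves (6).

Let $\widehat W$ be the average of $\rho$ over the probes, using $\rho=1$ for a probe in no member or a computation that does not finish. By (5) with $v(A)=|A|-c(A)$, and by (6), with probability $0.95$ we have

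$$W-O(\gamma)\le\widehat W\le O(\Lambda_0)(W+\gamma).$$

Accept if $\widehat W\le C\Lambda_0\epsilon$, where $C$ is a large constant, and take $\Lambda=\lceil2C\Lambda_0\rceil$. ∎

## 5 Model Selection from Samples: Full Version

Call a grid interval a *root* if its level is the coarsest in its band. The *block* of a root $I$ is

$$Z_I=I\times(b/|I|,\ 2^Lb/|I|].$$

The blocks partition the upper half-plane, and an intact box lies in a single block. So the sets $A_I=U(f)\cap Z_I$ form an admissible family. Their areas are at most $\gamma^2$ once $k\ge2^L\gamma^{-12}$.

The *cells* of a root are its $m=4^L$ grid subintervals lying $2L$ levels below it. The part of $Z_I$ over one cell has area at most

$$\beta=2^{-L}b\le\gamma^4/k.$$

In Sections 5.1 and 5.2 the grid and bands are fixed, and sums over $I$ range over all roots. There are infinitely many roots at infinitely many scales. The following count keeps these sums under control.

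**Claim 5.1.** *Let $X\subset\mathbb R$ be finite, and let $n_I$ be the number of cells of $I$ that meet $X$. Then $\sum_I(n_I-1)_+\le2\#X$.*

*Proof.* Call a grid interval branching if both of its halves meet $X$. There are at most $\#X$ branching intervals. The quantity $(n_I-1)_+$ counts the branching intervals inside $I$ that lie fewer than $2L$ levels below it. Each branching interval is counted for two roots. ∎

### 5.1 Reducing to Cell Masses

Let $f_I$ be obtained by averaging $f$ over each cell of $I$, and put $\widetilde A_I=U(f_I)\cap Z_I$.

**Lemma 5.2.** *For every $K\le k/\gamma$ and all $\lambda,\tau\in\Gamma$,*

$$\sum_I\big|V_{\lambda,\tau}(A_I)-V_{\lambda,\tau}(\widetilde A_I)\big|\le8D_K(f)+O(\gamma).$$

*Proof.* By Fact 6.1 there is a step function $g$ with $O(\gamma^{-3}k)$ breakpoints and $\|f-g\|_1\le2D_K(f)+O(\gamma)$. Let $X$ consist of these breakpoints and enough quantiles of $f$ that every interval avoiding $X$ has mass at most $\gamma/(4k)$. Then $\#X=O(\gamma^{-3}k)$. Call a cell marked if it meets $X$.

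Suppose $I$ has at most one marked cell. The rest of $I$ consists of at most two intervals avoiding $X$. So $A_I$ and $\widetilde A_I$ both have area at most $\gamma/(2k)+\beta<\gamma/k$. This is less than the price of a single term, so both local values vanish.

For the other roots, we bound the difference of values by $|A_I\triangle\widetilde A_I|$. By Claim 5.1 these roots have at most $4\#X$ marked cells in total, which contribute at most $4\beta\,\#X=O(\gamma)$. On an unmarked cell $J$ the function $g$ is constant, so $J$ contributes at most

$$\int_J|f-f_I|\le2\int_J|f-g|.$$

If $x$ lies in an unmarked cell of such a root $I$, then the smallest grid interval that contains $x$ and meets $X$ lies inside $I$, fewer than $2L$ levels below it. For a given $x$, this happens for at most two roots. So the unmarked cells contribute at most $4\|f-g\|_1$ in total. ∎

Let $z(I)\in[0,\infty)^m$ be $k$ times the vector of masses of the cells of $I$. Rescale $I$ to $[0,1)$ and multiply heights by $k|I|$. This multiplies areas and masses by $k$, preserves Gaussian sums and their numbers of terms, and sends $Z_I$ to a rectangle that depends only on $\gamma$. Therefore

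$$V_{\lambda,\tau}(\widetilde A_I)=\frac1k\Psi(z(I)),\tag{7}$$

where $\Psi$ depends only on $\gamma,\lambda,\tau$. It has three properties:

- It is continuous, since the local value is Lipschitz in the set.
- It depends only on the truncated coordinates $\min(z_i,2^{-L}\gamma^{-10})$, since a cell of larger mass fills the block above it.
- It vanishes if the second largest coordinate is at most $\gamma/(2m)$, since then $|\widetilde A_I|\le\beta+\gamma/(2k)<\gamma/k$.

### 5.2 Extrapolating from a Smaller Sample

**Lemma 5.3.** *Fix $\gamma$. For large $k$, we can estimate $\frac1k\sum_I\Psi(z(I))$ to within $\gamma$ from $O_\gamma(k/\log k)$ samples. The failure probability is $O_\gamma(k^{-1/2})$, uniformly over $f$, the grid and the bands.*

*Proof.* We first reduce to monomials. Put $u_i=1-e^{-z_i}$ and $E(u)=\sum_{i<j}u_iu_j$. Then $E(u(I))$ is the expected number of pairs of occupied cells of $I$ in a sample of size $\mathrm{Poi}(k)$. Since $\binom n2\le\frac m2(n-1)_+$ for $n\le m$, Claim 5.1 gives

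$$\sum_IE(u(I))\le mk.\tag{8}$$

As a function of $u$, $\Psi$ extends continuously to $[0,1]^m$ and vanishes in a neighborhood of the zero set of $E$. So $\Psi/E$ also extends continuously. By the Weierstrass theorem there is a polynomial $q$, independent of $k$, with

$$|\Psi-qE|\le\frac{\gamma}{2m}E.$$

By (8), replacing $\Psi$ by $qE$ changes our target by at most $\gamma/2$. Every monomial of $qE$ involves at least two variables. It therefore suffices to estimate, to any prescribed constant accuracy,

$$Y=\frac1k\sum_I\prod_{i\in S}u_i(I)^{d_i},$$

where $S\subset\{1,\dots,m\}$ has at least two elements and the exponents $d_i\ge1$ are fixed.

Draw $\mathrm{Poi}(k/t)$ samples, where $t\ge2$ is chosen below. Let $N_i(I)$ be the number in cell $i$ of $I$. For each $I$, these counts are independent Poisson variables with means $z_i(I)/t$. Take the functions $h_d$ of Lemma 6.6 with a small parameter $\xi$ and a common constant $C$, and set

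$$\widehat Y=\frac1k\sum_I\prod_{i\in S}h_{d_i}(N_i(I)).$$

Each factor has absolute value at most $e^{Ct}$. Since $h_d(0)=0$, only roots with at least two occupied cells contribute. By Claim 5.1 their number is at most twice the sample size. In particular we may take expectations term by term.

*Bias.* Factor $i$ has expectation within $\xi u_i$ of $u_i^{d_i}\le u_i$. So the product for a root has bias at most

$$\big((1+\xi)^m-1\big)\prod_{i\in S}u_i\le\big((1+\xi)^m-1\big)E(u).$$

By (8), $|\mathbb E\widehat Y-Y|\le m((1+\xi)^m-1)$. We choose $\xi$, independently of $k$, to make this as small as required.

*Variance.* Consider adding one point $x$ to the sample. Let $\cdots\subset I_j\subset I_{j+1}\subset\cdots$ be the roots containing $x$, and let $n_j$ be the number of old sample points in $I_j$. The cell of $I_{j+2}$ containing $x$ is $I_j$. The product for $I_{j+2}$ can change only if another of its cells is occupied, that is, only if $n_{j+2}>n_j$. In that case it changes by at most

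$$e^{C(m-1)t}\sum_{i\in S}|h_{d_i}(n_j+1)-h_{d_i}(n_j)|.$$

The sequence $n_j$ is nondecreasing, so each integer occurs as $n_j$ for at most two indices with $n_{j+2}>n_j$. By the bound on the total variation of $h_d$, the estimate $\widehat Y$ changes by at most $2me^{Cmt}/k$. Fact 6.3 gives

$$\operatorname{Var}\widehat Y\le4m^2e^{2Cmt}/k.$$

Take $t=(\log k)/(4Cm)$. The variance is then at most $4m^2/\sqrt k$, and Chebyshev's inequality applies. Finally, the Poisson sample size exceeds $2k/t$ with probability $e^{-\Omega(k/t)}$. ∎

### 5.3 Finishing the Proofs

*Proof of Theorem 1.4.* Draw the grid and bands, and apply Lemma 5.3 to each of the $\gamma^{-2}$ pairs of prices. Let $K=\lceil k/\epsilon\rceil$. By (7) and Lemma 5.2, we obtain every sum $\sum_IV_{\lambda,\tau}(A_I)$, and hence $\Phi(\{A_I\})$, to within $8D_K(f)+O(\gamma)$. Output one minus this estimate. Theorem 3.3 and Markov's inequality finish the proof. ∎

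*Proof of Theorem 1.5.* For the upper bound, (2) shows that it is enough to estimate $D_k(f)$ to within $\epsilon/2$ at $O(\epsilon^{-2})$ orders in $[\epsilon K,K]$. Apply Theorem 1.4 with accuracy $\epsilon/2$ at each of them, and take medians of repetitions. The second error term vanishes because $f$ is a $K$-GMM.

For the lower bound, we reduce from support size. Let $\pi$ be as in Theorem 6.5, with support size $s\le K$. Put $f=\pi*N(0,\sigma^2)$, where $\sigma$ is sufficiently small in terms of $K$ and $\epsilon$. Samples from $\pi$ give samples from $f$, and $D_k(f)=0$ for $k\ge s$.

Let $k<s$ and let $P$ be a $k$-GMM. For each mean of $P$, remove one nearest integer from the support of $\pi$, if it is present. Let $T$ be the $\sqrt\sigma$-neighborhood of the remaining support points. Then $f(T)\ge(1-\sigma)(s-k)/K$. Every point of $T$ is at distance at least $1/4$ from every mean, so Fact 6.1 gives $P(T)\le8K\sqrt\sigma$. Therefore

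$$D_k(f)\ge(s-k)/K-\epsilon.$$

Given $\epsilon$-accurate estimates, let $\widehat s$ be the least $k\ge\epsilon K$ whose estimate is at most $\epsilon$. Then $s-3\epsilon K\le\widehat s\le\max(s,\lceil\epsilon K\rceil)$. For small $\epsilon$, Theorem 6.5 says that this requires $\Omega(K/\log K)$ samples. ∎

## 6 Basic Tools

**Fact 6.1.** *Let $G=N(\mu,\sigma^2)$.*

1. *Its mass outside $[\mu-t\sigma,\mu+t\sigma]$ is at most $t^{-2}$, and $G(x)\le\min(1/\sigma,1/|x-\mu|)$.*
2. *Changing $\mu$ or $\sigma$ by at most $\delta\sigma$, where $\delta\le1/2$, changes $G$ by $O(\delta)$ in $L^1$.*
3. *Averaging $G$ over disjoint intervals of length at most $\delta\sigma$ changes it by at most $\delta\sigma\|G'\|_1\le\delta$ in $L^1$.*

**Fact 6.2 (Shapley–Folkman; see [AE76]).** *Let $\mathcal K_1,\dots,\mathcal K_n\subset\mathbb R^d$. Every point of $\operatorname{conv}(\sum_i\mathcal K_i)$ can be written as $\sum_ix_i$, with $x_i\in\operatorname{conv}\mathcal K_i$ for all $i$ and $x_i\in\mathcal K_i$ for all but at most $d$ indices.*

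**Fact 6.3 (Poincaré inequality; [LP17, Chapter 18]).** *Let $F$ be a square-integrable function of a Poisson process with total intensity $n$. If adding one point changes $F$ by at most $\Delta$, then $\operatorname{Var}F\le n\Delta^2$.*

**Theorem 6.4 ([LLM22, Theorem 1.1]).** *Given $\ell$, $\eta$ and samples from a density $g$ with $D_\ell(g)\le\eta$, an algorithm running in time $\mathrm{poly}(\ell/\eta)$ outputs, with probability $0.9$, a GMM with at most $\Lambda_0\ell$ components that is within TV distance $\Lambda_0\eta$ of $g$. Here $\Lambda_0=\mathrm{polylog}(2\ell/\eta)$.*

**Theorem 6.5 ([VV11, WY19]).** *There is a constant $c>0$ with the following property. Estimating to within $cK$, with probability $0.9$, the support size of a distribution $\pi$ on $\mathbb Z$ whose nonzero masses are all at least $1/K$ requires $\Omega(K/\log K)$ samples.*

The last tool is the Poisson-smoothed Good–Toulmin estimator of [OSW16]. We include its proof because we need a relative bound on the bias.

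**Lemma 6.6.** *For every integer $d\ge1$ and every $\xi>0$ there is a constant $C$ with the following property. For each $t\ge2$ there is a function $h_d$ on the nonnegative integers such that $h_d(0)=0$ and, for all $z\ge0$,*

$$\sum_{N\ge0}|h_d(N+1)-h_d(N)|\le e^{Ct},\qquad\big|\mathbb E\,h_d(\mathrm{Poi}(z/t))-(1-e^{-z})^d\big|\le\xi(1-e^{-z}).$$

*Proof.* We have

$$(1-e^{-z})^d=\sum_{l=1}^d(-1)^{l+1}\binom dl(1-e^{-lz}),$$

so we treat one function $1-e^{-lz}$ at a time. Let $s=lt-1$ and $H\sim\mathrm{Poi}(r)$, and define

$$g_l(N)=1-(-s)^N\Pr[H\ge N].$$

Then $g_l(0)=0$. Since $\Pr[H\ge N]\le r^N/N!$, the total variation of $g_l$ is at most $2e^{rs}$.

With $\nu=z/t$, we have $\mathbb E\,g_l(\mathrm{Poi}(\nu))=1-e^{-\nu}F(s\nu)$, where

$$F(y)=\sum_{N\ge0}\frac{(-y)^N}{N!}\Pr[H\ge N].$$

Now $F(0)=1$ and

$$F(y)+F'(y)=e^{-r}\sum_{N\ge0}\frac{(-ry)^N}{(N!)^2}=e^{-r}J_0(2\sqrt{ry}).$$

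The Bessel function $J_0$ is bounded by $1$ in absolute value on the real line. Integrating $(e^yF)'$ gives $|F(y)-e^{-y}|\le e^{-r}(1-e^{-y})$ for $y\ge0$. Since $\nu+s\nu=lz$, the bias of $g_l$ is at most

$$e^{-r}(1-e^{-lz})\le le^{-r}(1-e^{-z}).$$

Choose $r>0$ with $d2^de^{-r}\le\xi$, and let $h_d=\sum_l(-1)^{l+1}\binom dlg_l$. ∎
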